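# Robust Optimal Lane-changing Control among Any Number of Speed-Bounded Human Drivers: An Exact Reduction to Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve the worst-case optimal feedback problem of a Connected Autonomous Vehicle (CAV) that must enter a lane containing $n$ Human Driven Vehicles (HDVs) and may postpone its choice of gap. The HDVs have first-order dynamics with order-preserving constraints, such as speed bounds and minimum distances, and are otherwise arbitrary. Their positions are measured exactly at sampling instants. A lane change is not aborted once begun, and its cost is monotone in the two boundaries of the chosen gap. For any CAV dynamics and running cost, we prove that the value function is exactly the minimum of $n^2$ functions, each involving at most two HDVs. With finitely many CAV states and controls and $M$ road positions, an optimal policy is computed with effort proportional to $n^3M^3$ instead of exponential in $n$.

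For continuous-time overtaking with common speed bounds, a constant safe distance and no terminal cost, we find the merging thresholds and a worst-case traffic pattern in closed form. Finally, consider a lane of HDVs with acceleration bound $A$ whose speeds stay within $w$ of a common initial speed. With constant safe distances, the algorithm remains optimal up to a distance margin of $w^2/A$ plus one grid step. For general monotone merging costs, estimating the value within a margin of $w^2/(5A)$ is NP-hard.

## 1. Introduction

A CAV that changes lanes in mixed traffic depends on drivers whom it can neither control nor reliably predict. Li, Chavez Armijos and Cassandras (2024) study this problem for three vehicles: the lane-changing CAV $C$, one HDV, and a cooperating CAV 1 ahead of the HDV. They observe that merging ahead of CAV 1 needs no model of the human. They choose between that maneuver and a model-based merge ahead of the HDV by a threshold on the distance between the two CAVs. They leave open the interaction with two HDVs and the determination of the threshold.

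This raises a general question. What is the best lane change that can be *guaranteed* among many unpredictable drivers, and do distance thresholds still describe it? With several HDVs, a driver who closes one gap may widen another. It can happen that no particular gap is guaranteed although some gap is. The choice of gap must then be made by feedback, which leads to a dynamic game whose dimension grows with $n$.

Hamilton–Jacobi methods solve such games at a cost exponential in the dimension (Mitchell et al., 2005). Chen et al. (2018) split them into self-contained subsystems, with results that are generally conservative under disturbances. Festa and Vinter (2016) give conditions under which the value for a union of targets is the least of the separate values. Here that would mean choosing the gap in advance, which can turn a finite value into an infinite one (Section 6). Order preservation is used for two vehicles by Hafner and Del Vecchio (2011). For many uncontrolled vehicles, Althoff and Dolan (2014) and Ahn et al. (2016) verify a single plan against all possible occupancies. Branch model predictive control represents feedback on a tree of selected scenarios (Chen et al., 2022). We know of no earlier exact solution of the gap-selection game whose complexity is polynomial in the number of drivers.

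The contributions of this paper are as follows.

1. For first-order HDVs with order-preserving constraints and monotone merging costs, the value of the sampled game is a minimum over pairs of HDVs. On finite state and control sets this gives a threshold criterion and an exact algorithm cubic in $n$ (Theorem 1).

2. For overtaking with common speed bounds, a constant safe distance and no terminal cost, we determine the thresholds explicitly. One traffic pattern is worst for all CAV dynamics and running costs (Theorem 2).

3. For a lane of speed- and acceleration-limited HDVs with a common initial speed, the algorithm is optimal up to an explicit distance margin (Theorem 3). For general monotone merging costs, the part of this margin due to inertia cannot be reduced by a factor of five unless P = NP (Theorem 4).

Our thresholds concern worst-case performance. They differ from the threshold of Li et al. (2024), which relies on a behavioral model.

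The algebra behind Theorem 1 is classical. Sublattices of a product are determined by their two-dimensional projections (Baker and Pixley, 1975; Topkis, 1976). Related closure properties make certain constraint networks and constraint satisfaction games tractable (Montanari, 1974; Börner et al., 2009). Lemma 1 is a version of that argument for extended real-valued functions. Our contribution in Theorem 1 is to show that the nonconvex lane-changing game has this structure at every stage of dynamic programming.

Section 2 formulates the problem and Section 3 proves the reduction to pairs. Section 4 determines the thresholds, and Section 5 treats bounded acceleration. Section 6 gives an example and Section 7 concludes.

## 2. Problem Formulation

CAV $C$ travels in the slow lane. The fast lane contains HDVs $H_1,\dots,H_n$, numbered from rear to front, and possibly a cooperating CAV 1 ahead of $H_n$. Decisions are taken at times $t_k=k\Delta$, $k=0,\dots,K$, and $T=K\Delta$.

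### 2.1. Vehicle Dynamics

Let $\xi\in\Xi$ be the joint state of the CAVs. A control $u\in U_k(\xi)$ produces the next state $f_k(\xi,u)$ at a cost $c_k(\xi,u)\in[0,\infty)$. These data are arbitrary. They may describe nonlinear dynamics, speed and input bounds, and a weighted sum of time and energy.

Let $p=(p_1,\dots,p_n)\in P^n$ be the HDV positions, where $P\subseteq\mathbb R$. Knowing $u$, the drivers jointly choose their next positions $q$ from a set $R_k(\xi,u,p)\subseteq P^n$.

**Assumption 1.** For each $(k,\xi,u)$, the relation $q\in R_k(\xi,u,p)$ is a finite conjunction of conditions on the $2n$ variables $p_1,\dots,p_n,q_1,\dots,q_n$. Each condition involves only one variable, or has the form
$$\varphi(y')\le\chi(y), \tag{1}$$
where $y,y'$ are two of the variables and $\varphi,\chi$ are nondecreasing. The set $R_k(\xi,u,p)$ is nonempty at every reachable state.

The *basic model* is
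$$p_j+v^-\Delta\le q_j\le p_j+v^+\Delta,\qquad q_j+\ell\le q_{j+1}. \tag{2}$$
Here $v^-<v^+$, and $\ell\ge0$ is a minimum distance that holds initially. If CAV 1 is present, $q_{n+1}$ is its next position and its speed is at least $v^-$.

Assumption 1 also covers the following models, provided an admissible move always exists.

- **Reactions to the CAVs.** Let $\dot p_j=F_j(t,p_j,\xi(t))+\omega_j$ with $|\omega_j|\le w_j$, where $F_j$ is continuous and Lipschitz in $p_j$. Then $q_j$ ranges between two scalar flows, both increasing in $p_j$. The reaction $F_j$ may be nonlinear and different for each driver.

- **Speed-dependent following distances.** The bound $q_j+\delta\le p_{j+1}$ of Newell (2002) has the form (1). It says that $p_{j+1}-p_j\ge\delta+v_j\Delta$, where $v_j$ is the mean speed over the step.

- **Double integrators with a prescribed merging time $T$.** Let $\dot x_j=v_j+\omega_{j1}$ and $\dot v_j=u_j(t)+\omega_{j2}$, with known $u_j$, separately bounded disturbances and no other constraints. Put $p_j=x_j+(T-t)v_j$. Its increments range over intervals independent of the state, and $p_j(T)=x_j(T)$. If the merging cost depends on the HDVs only through their positions, backward induction shows that $p$ is a sufficient HDV state.

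### 2.2. Safety Constraints

Gap $j$ is the space directly ahead of $H_j$. At any $t_k$, CAV $C$ may begin an irrevocable lane change into gap $j$. The cost of completing it safely is
$$\Phi_{k,j}(\xi,p_j,p_{j+1})\in[0,\infty],$$
where $\infty$ means that the merge is not allowed. We also admit the gaps behind $H_1$, behind CAV 1 and ahead of CAV 1. For these, the missing HDV arguments are dropped.

**Assumption 2.** Each merging cost is nondecreasing in the position of the HDV behind the gap and nonincreasing in the position of the HDV ahead of it.

Thus a wider gap is never worse. For instance, $\Phi_{k,j}$ may be a terminal speed penalty when both safe distances hold, and $\infty$ otherwise.

It may also be the least cost of a two-dimensional maneuver that, $s$ time units after its start, is safe against all rear positions up to $p_j+v^+s$ and all front positions from $p_{j+1}+v^-s$ onward. Assumption 2 then holds for any shape of the safe regions, because the constraints are nested.

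Let $\Phi_k(\xi,p)$ denote the minimum merging cost over all gaps.

### 2.3. Robust Optimal Control Problem

A policy observes the history of $(\xi,p)$ and either applies a control or merges. Failing to merge by $T$ costs $\infty$. By backward induction, the optimal worst-case cost from a reachable state is given by $V_K=\Phi_K$ and
$$V_k(\xi,p)=\min\Big\{\Phi_k(\xi,p),\ \inf_{u\in U_k(\xi)}\Big[c_k(\xi,u)+\sup_{q\in R_k(\xi,u,p)}V_{k+1}(f_k(\xi,u),q)\Big]\Big\}. \tag{3}$$
We set $\sup\emptyset=-\infty$, which affects only unreachable states. If $P$ has $M$ points, a table of $V_k(\xi,\cdot)$ has $M^n$ entries.

## 3. CAV $C$ Merges into Any Gap

### 3.1. Pairwise Functions

Call $F:P^N\to[-\infty,\infty]$ *pairwise* if
$$F(y)=\min_{1\le a,b\le N}F^{ab}(y_a,y_b), \tag{4}$$
where, for $a\ne b$, the term $F^{ab}$ is nondecreasing in its first argument and nonincreasing in its second. The diagonal terms are arbitrary functions of one variable. Unused terms equal $+\infty$.

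The minimum of two pairwise functions is pairwise. By Assumption 2, $\Phi_k(\xi,\cdot)$ is pairwise; denote its terms by $\Phi_k^{ab}$. The class is also closed under maximization over one variable.

**Lemma 1.** If $F$ satisfies (4) and $N\ge2$, then $\sup_{z\in P}F(y_1,\dots,y_{N-1},z)$ is pairwise. Its terms, for $a,b<N$, are
$$\min\Big\{F^{ab}(y_a,y_b),\ \sup_{z\in P}\min\big[F^{aN}(y_a,z),\,F^{NN}(z,z),\,F^{Nb}(z,y_b)\big]\Big\}. \tag{5}$$

***Proof:*** See Appendix.

### 3.2. Optimal Feedback Policy

**Theorem 1.** Under Assumptions 1 and 2, $V_k(\xi,\cdot)$ is pairwise for every $k$ and $\xi$:
$$V_k(\xi,p_1,\dots,p_n)=\min_{1\le a,b\le n}V_k^{ab}(\xi,p_a,p_b). \tag{6}$$
Suppose there are $N_\xi$ CAV states, at most $N_u$ controls per state and $M$ positions, and that the costs and conditions are tabulated by pairs of variables. Then all terms in (6) are computed in
$$O(KN_\xi N_u\,n^3M^3)$$
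operations. An optimal action at any reachable state is then found with $O(n^2)$ table lookups.

***Proof:*** The claim holds for $k=K$. Assume it for $k+1$, and fix $\xi$ and $u$.

Assign to each condition in Assumption 1 the function equal to $+\infty$ where the condition holds and $-\infty$ where it fails. For (1), this function is nondecreasing in $y$ and nonincreasing in $y'$. The minimum $I(p,q)$ of these functions is therefore pairwise in $2n$ variables. So is
$$F(p,q)=\min\{I(p,q),\,V_{k+1}(f_k(\xi,u),q)\}.$$
By construction,
$$\sup_{q\in P^n}F(p,q)=\sup_{q\in R_k(\xi,u,p)}V_{k+1}(f_k(\xi,u),q).$$
Eliminating $q_n,\dots,q_1$ by Lemma 1 expresses this supremum as a pairwise function $\min_{a,b}G_k^{ab}(\xi,u,p_a,p_b)$.

The infimum over $u$ commutes with the minimum over $(a,b)$. Hence (3) gives (6), with
$$V_k^{ab}(\xi,p_a,p_b)=\min\Big\{\Phi_k^{ab}(\xi,p_a,p_b),\ \inf_{u\in U_k(\xi)}\big[c_k(\xi,u)+G_k^{ab}(\xi,u,p_a,p_b)\big]\Big\}. \tag{7}$$
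Adding constants and taking infima preserve monotonicity. This completes the induction.

In the finite case, one use of (5) updates $O(n^2M^2)$ entries at a cost of $O(M)$ each. It is used $n$ times for each $(k,\xi,u)$, which gives the operation count.

Store with each entry of (7) a gap or control attaining it. At state $(\xi,p)$, select a pair minimizing (6) and apply its stored action. If this is a merge, it costs $V_k(\xi,p)$. If it is a control $u$, then
$$c_k(\xi,u)+\sup_{q\in R_k(\xi,u,p)}V_{k+1}(f_k(\xi,u),q)\le c_k(\xi,u)+G_k^{ab}(\xi,u,p_a,p_b)=V_k(\xi,p).$$
In both cases the action attains (3), so it is optimal. ∎

In the finite case, (6) is a threshold criterion. For a budget $J$ and $a\ne b$, put
$$\theta_k^{ab}(\xi,p_a,J)=\min\{y-p_a:\ y\in P,\ V_k^{ab}(\xi,p_a,y)\le J\},$$
with $\min\emptyset=\infty$. A lane change of cost at most $J$ can be guaranteed if and only if $p_b-p_a\ge\theta_k^{ab}$ for some pair, or some diagonal term is at most $J$.

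The term $V_k^{ab}$ is not the value of a game from which the other drivers have been deleted. It accounts for their constraints, but does not depend on their current positions. The minimizing pair may change during the maneuver, and its two drivers may be arbitrarily far apart (Section 6).

## 4. Optimal Threshold Determination

We now solve a continuous-time overtaking problem explicitly. Let $x_C$ and $x_1$ be the CAV positions, and write $p_{n+1}=x_1$.

**Assumption 3.**

- (a) An admissible traffic consists of Lipschitz paths, starting from the given positions, with $v^-\le\dot p_j\le v^+$ and $p_j+\ell\le p_{j+1}$ for $j=1,\dots,n$. The initial positions satisfy these distance constraints.
- (b) The CAV paths are continuous, CAV 1 has speed at least $v^-$, and the running cost is nonnegative and depends only on the CAVs.
- (c) The safe distance is a constant $L>\ell/2$. The maneuver may end at no further cost at any time $t\le T$ when a gap is *open*. This means that $p_j+L<x_C<p_{j+1}-L$ for some $j\in\{1,\dots,n\}$, or that $x_C>x_1+L$.
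- (d) Initially, $x_C(0)\le p_1(0)+L$.

The inequalities in (c) are strict to avoid ties. For $j\le n$ define
$$\lambda_j(t)=p_j(0)+v^-t,\qquad \psi_j(t)=\min_{0\le s\le t}\big[x_1(s)+v^+(t-s)\big]-(n+1-j)\ell,$$
$$r_j=\min_{1\le a\le j}\big[p_a(0)+2L(j-a)\big],\qquad \rho_j(t)=\min\{r_j+v^+t,\ \psi_j(t)\},$$
and set $\lambda_{n+1}=x_1$. The path $\lambda_j$ is the slowest motion of $H_j$, and $\psi_j$ is the bound imposed on it by CAV 1. Define also
$$p_j^*(t)=\max\{\lambda_j(t),\rho_j(t)\}. \tag{8}$$
When CAV 1 is far away, (8) is a compression wave. Each driver travels slowly until it joins the group behind it, and then travels at full speed.

**Lemma 2.** Under Assumption 3, every admissible traffic satisfies $\lambda_j\le p_j\le\psi_j$. Moreover, $\rho_{j+1}\le\rho_j+2L$ for $j<n$, and both $(\lambda_j)_{j\le n}$ and $p^*$ are admissible.

***Proof:*** See Appendix.

**Theorem 2.** Under Assumption 3, let $J^*$ be the infimum of the cost over CAV trajectories and times $t_f\le T$ such that either $x_C(t_f)>x_1(t_f)+L$ or, for some $j\le n$,
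$$\rho_j(t_f)+L<x_C(t_f)<\lambda_{j+1}(t_f)-L. \tag{9}$$

(i) Along any such trajectory, and for every admissible traffic, a gap is open at one of at most $n$ instants in $[0,t_f]$ that can be fixed in advance.

(ii) Against the traffic (8), which depends only on the initial positions and the past of CAV 1, no CAV trajectory completes the maneuver at a cost below $J^*$.

Hence $J^*$ is the optimal worst-case cost.

***Proof:*** (i) Merging ahead of CAV 1 needs no argument, so assume (9). By Lemma 2,
$$x_C(t_f)<p_{j+1}(t_f)-L. \tag{10}$$
If $\rho_j(t_f)=\psi_j(t_f)$, then also $p_j(t_f)+L<x_C(t_f)$, and gap $j$ is open at $t_f$.

Otherwise put $z(t)=x_C(t)-v^+t$. By (9), there are $a\le j$ and $L'>L$ such that
$$z(t_f)=p_a(0)+L'+2L'(j-a).$$
Assumption 3(d) gives $z(0)<p_a(0)+L'$. By continuity, there are times $s_a<\dots<s_j=t_f$ with
$$z(s_i)=p_a(0)+L'+2L'(i-a).$$
Inspect gap $i$ at time $s_i$. We claim that, if all earlier inspections failed, then
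$$p_i(s_i)\le x_C(s_i)-L'. \tag{11}$$

For $i=a$, this follows from $p_a(s_a)\le p_a(0)+v^+s_a$. Suppose (11) holds for some $i<j$ and gap $i$ is closed. Its rear distance is sufficient, so $p_{i+1}(s_i)\le x_C(s_i)+L$. Therefore
$$p_{i+1}(s_{i+1})\le x_C(s_i)+L+v^+(s_{i+1}-s_i)=x_C(s_{i+1})+L-2L',$$
which implies (11) for $i+1$.

If the last inspection is reached, (10) and (11) show that it succeeds. Merging earlier costs no more, because the running cost is nonnegative.

(ii) Suppose gap $j<n$ is open under (8) at time $t$. By Lemma 2,
$$p_{j+1}^*>p_j^*+2L\ge\rho_j+2L\ge\rho_{j+1},$$
so $p_{j+1}^*=\lambda_{j+1}$. For $j=n$, the front boundary is $\lambda_{n+1}$ by definition. Since $\rho_j\le p_j^*$, condition (9) holds at $t$ in both cases. Every completed maneuver is thus feasible in the definition of $J^*$. ∎

For a gap between two HDVs, the bound $\psi_j$ can be dropped from (9). Indeed, $\lambda_{j+1}\le\psi_{j+1}=\psi_j+\ell$, so $\psi_j+L<\lambda_{j+1}-L$ is impossible. For $j<n$, condition (9) at time $t$ therefore reads
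$$r_j+v^+t+L<x_C(t)<p_{j+1}(0)+v^-t-L. \tag{12}$$
With $b=j+1$, this interval is nonempty exactly when some $a<b$ satisfies
$$\boxed{\,p_b(0)-p_a(0)>2L(b-a)+(v^+-v^-)\,t\,} \tag{13}$$
Each of the $b-a$ gaps requires $2L$, but the uncertainty $(v^+-v^-)t$ is paid only once. The CAV can therefore pool the spare room of many gaps, none of which can be guaranteed alone.

For example, let $C$ be an unconstrained double integrator, let CAV 1 be free to coast, and take the running cost $\alpha_t+\frac{\alpha_u}{2}(u_C^2+u_1^2)$. Let $D_j(t)$ be the distance from $x_C(0)+v_C(0)t$ to the interval (12). The displacement due to control is $\int_0^t(t-s)u_C(s)\,ds$. By Cauchy–Schwarz, the optimal cost of meeting (12) is
$$\inf_t\Big[\alpha_tt+\frac{3\alpha_uD_j(t)^2}{2t^3}\Big],$$
where $t\in(0,T]$ ranges over the times at which the interval is nonempty.

If neither CAV can exceed $v^+$, then $x_C\le r_j+v^+t+L$ and $\psi_n=x_1-\ell$, so (9) never holds. In that regime, the merge ahead of CAV 1 proposed by Li et al. (2024) is the only maneuver that can be guaranteed.

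## 5. HDVs with Bounded Acceleration

We return to sampled decisions with a free merging time, and give the drivers inertia.

**Assumption 4.** The fast lane contains only HDVs. Their speeds are Lipschitz, and their paths satisfy
$$\dot p_j(0)=\bar v,\qquad|\dot p_j-\bar v|\le w,\qquad|\ddot p_j|\le A,\qquad p_j+\ell\le p_{j+1}.$$
The CAV observes their entire past.

For a margin $\mu\ge0$, let $W[\mu]$ be the optimal worst-case cost under Assumption 4 when merging costs
$$\Phi_{k,j}\big(\xi,\ p_j+\tau(\dot p_j-\bar v)+\mu,\ p_{j+1}-\mu\big). \tag{14}$$
The parameter $\tau\ge0$ accounts for a safe distance $\delta+\tau\dot p_j$ ahead of $H_j$. The true problem has $\mu=0$. A positive margin lengthens both safe distances by $\mu$.

### 5.1. Performance Guarantee

Choose a grid step $\eta$ of which $\bar v\Delta$, $w\Delta$, $\ell$ and all $p_j(0)$ are integer multiples. Let $V[\mu]$ be the value of the basic model (2) on this grid, with $v^\pm=\bar v\pm w$ and merging costs $\Phi_{k,j}(\xi,p_j+\mu,p_{j+1}-\mu)$. For finitely many CAV states and controls, Theorem 1 computes it.

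**Lemma 3.** For every sampled traffic $q$ of this basic model, there is a traffic $\hat p$ satisfying Assumption 4 with $|\hat p_j(t_k)-q_j(t_k)|\le w^2/A$ for all $j,k$. It can be chosen so that its restriction to $[0,t_k]$ depends only on the samples up to $t_k$.

***Proof:*** See Appendix.

**Theorem 3.** Under Assumptions 2 and 4, with $\eta$ as above,
$$W[0]\ \le\ V[\tau w+\eta]\ \le\ W\big[2\tau w+\eta+w^2/A\big]. \tag{15}$$
Any policy for the middle problem, applied to positions rounded down to the grid, keeps its worst-case cost bound in the true problem.

***Proof:*** Rounding down preserves every inequality $y-y'\le c$ in which $c$ is a multiple of $\eta$. The rounded samples $q$ of a true traffic $p$ therefore obey (2). Moreover,
$$p_j+\tau(\dot p_j-\bar v)\le q_j+\tau w+\eta,\qquad p_{j+1}\ge q_{j+1}.$$
By Assumption 2, the true merging cost is at most the grid cost with margin $\tau w+\eta$. Running costs are identical. This proves the first inequality and the statement about policies.

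For the second inequality, put $\mu=\tau w+\eta$ and $\mu'=\mu+\tau w+w^2/A$. Take any policy for $W[\mu']$. In the grid problem, construct $\hat p$ from the observed samples by Lemma 3 and supply it to this policy. The result is a causal policy, and
$$q_j+\mu\le\hat p_j+\tau(\dot{\hat p}_j-\bar v)+\mu',\qquad q_{j+1}-\mu\ge\hat p_{j+1}-\mu'.$$
Its cost against $q$ is thus at most the original policy's cost against $\hat p$. Taking worst cases and then the infimum over policies proves the claim. ∎

For $w=1$ m/s, $A=3.3$ m/s² and $\tau=0.6$ s, the margin in (15) is about $1.5$ m plus $\eta$. For $\tau=0$ it is about $0.3$ m plus $\eta$. It does not grow with the number of drivers or with the horizon.

### 5.2. Necessity of the Margin

For $\tau=0$, Theorems 1 and 3 compute a number between $W[0]$ and $W[w^2/A+\eta]$ in time polynomial in the table sizes. The order $w^2/A$ cannot be improved unless P = NP.

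**Theorem 4.** Let $\tau=0$ and $\Delta=w/A$. For merging costs satisfying Assumption 2 and HDVs satisfying Assumption 4, it is NP-hard to distinguish $W[w^2/(5A)]=0$ from $W[0]=\infty$. This holds with one CAV state, zero running cost and polynomially bounded numerical data.

***Proof:*** Choose units with $w=A=\Delta=1$. We reduce from planar monotone rectilinear 3-SAT, which is NP-complete (de Berg and Khosravi, 2012).

In that problem, each clause has at most three literals, all positive or all negative. The formula comes with a drawing without crossings. Variables are disjoint segments on the horizontal axis. Positive clauses are horizontal segments above it and negative clauses lie below it. Vertical wires join each clause to its variables.

*Step 1) Layout.* Read the horizontal coordinate as time and the integer heights as drivers, with driver 0 on the axis. Stretch the two half-planes separately so that, on each variable, all negative wires precede all positive wires.

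Replace the clauses by OR gates. A gate is a horizontal segment $[s,s']$ with inputs at its ends and an output at an interior time $m$. A clause with three literals uses two gates at consecutive heights, the output of the first feeding the second. A clause with two literals uses one gate, and a clause with one literal is a bare wire. No crossings arise.

Give every gate its own height, and add an unused driver beyond each extreme height. Respace the drawing so that all times occurring in it are positive multiples of 10. The number of drivers and the horizon $T$ are linear in the size of the formula.

*Step 2) Merging costs.* Take initial distances larger than $\ell+2T$, so that the distance constraints never bind. The deviations $e_j(t)=p_j(t)-p_j(0)-\bar vt$ start at rest at zero and are subject only to $|\dot e_j|\le1$ and $|\ddot e_j|\le1$.

For $j\ge0$, let $h_j$ be the continuous function with $h_j(0)=0$ and the following slopes:

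- $1$ on each variable segment, if $j=0$;
- $1$ on $[s,m]$ and $-1$ on $[m,s']$, if there is a gate at height $j$;
- $0$ elsewhere.

Define the signal $y_j(t)=e_j(t)-h_j(t)$, with $1/2$ added at the output time of a gate at height $j$. For $j<0$, reverse the signs of the gate slopes and of the added $1/2$. The lower half then obeys the rules of the upper half under $(j,y)\mapsto(-j,-y)$.

Merging costs $\infty$ except in the following cases, where it costs $0$.

- A wire joins heights $j$ and $j+1$ at time $t$, and $y_j(t)\le1/5$, $y_{j+1}(t)\ge-1/5$. The gap between these drivers is then available.
- The final output of a positive clause is at $(j,t)$, and $y_j(t)\le1/5$. The gap ahead of $j$ is then available.
- The final output of a negative clause is at $(j,t)$, and $y_j(t)\ge-1/5$. The gap behind $j$ is then available.

These costs satisfy Assumption 2. A margin $\mu$ replaces $1/5$ by $1/5-\mu$ throughout.

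*Step 3) If the formula is unsatisfiable, then $W[1/5]=0$.* Suppose some traffic offers no merge at margin $1/5$. Along a wire in the upper half, $y_j\le0$ then forces $y_{j+1}<0$.

Suppose both inputs of an upper gate have $y_j\le0$. The speed bound gives $e_j(m\pm1)\le h_j(m)-1$. The acceleration bound gives
$$e_j(m)\le\tfrac12\big[e_j(m-1)+e_j(m+1)\big]+\tfrac12\le h_j(m)-\tfrac12.$$
Thus the output also has $y_j\le0$.

The final output of each positive clause must be positive, so one of its wires starts with $y_0>0$. Symmetrically, one wire of each negative clause starts with $y_0<0$.

On a variable segment, $y_0$ is nonincreasing and the negative wires come first. No variable therefore has both a negative wire with $y_0<0$ and a positive wire with $y_0>0$. Setting true exactly the variables with a wire of the second kind satisfies the formula.

Consequently, for an unsatisfiable formula every traffic offers a merge. Taking the first one costs zero.

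*Step 4) If the formula is satisfiable, then $W[0]=\infty$.* Fix a satisfying assignment and propagate truth values through the gates. Take $y_0=1/4$ on true variables and $y_0=-1/4$ on false ones. We describe the upper half; the lower half is its mirror image.

Where a wire meets a driver outside a gate or variable, prescribe $\dot e_j=0$ and $y_j=\pm1/4$, with the plus sign for a true wire. On a gate, use the first applicable motion below.

- *Both inputs false.* Follow $h_j-1/4$, replacing its corner on $[m-1,m+1]$ by the parabola with $\ddot e_j=-1$. Both input signals are $-1/4$.
- *Right input true.* Follow $h_j-1/4$ until $m$, apply $\ddot e_j=-1$ for two time units, and continue at speed $-1$. The left input, output and right input signals are $-1/4$, $1/4$ and $7/4$.
- *Left input true.* Use the mirror image in time of the preceding construction.

Consecutive prescribed pieces of one driver, including the initial state, are at least 10 time units apart, and $h_j$ is constant between them. At their ends, $|e_j-h_j|\le2$ and $|\dot e_j|\le1$. They can be joined by stopping within one time unit, moving from rest to rest over a distance of at most 5 within six units, and reaching the required speed within one more. After its last piece, each driver returns to $\dot e_j=0$. This traffic satisfies Assumption 4.

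On each link of a true wire, the lower signal is $1/4$. On each link of a false wire, the upper signal is $-1/4$. Every final output has signal $1/4$. Since $1/4>1/5$, no merge is ever available. ∎

Theorem 4 uses the generality of Assumption 2. It does not assert hardness for one fixed road geometry and safe distance.

## 6. Numerical Example

The following values are computed exactly from Theorem 2. Five HDVs start at $0,40,80,120,160$ m, with speeds in $[23,25]$ m/s. CAV 1 starts at 200 m. We take $L=\ell=15$ m and $T=20$ s, and minimize time.

CAV $C$ starts at position 0 with speed 15 m/s. Its acceleration is at most 2.5 m/s² and its speed is at most 35 m/s. Its fastest trajectory satisfies $x_C(t)\le25t$ for $t\le8$, and $x_C(t)=25t+10(t-8)$ afterwards. It cannot pass $H_5$ within the horizon, so only the four gaps between HDVs matter. Here $r_j=30(j-1)$.

| Gap $j$ | $r_j+L$ [m] | Earliest arrival at the lower end of (12) [s] | Deadline from (13) [s] |
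|---|---|---|---|
| 1 | 15 | 9.5 | 5 |
| 2 | 45 | 12.5 | 10 |
| 3 | 75 | 15.5 | 15 |
| 4 | 105 | **18.5** | **20** |

The optimal worst-case time is 18.5 s, and it is determined by the pair $(H_1,H_5)$.

No policy that selects its gap at time zero has any guarantee. The drivers behind the selected gap can travel at 25 m/s and those ahead at 23 m/s for five seconds. This closes the gap before $C$ reaches it, and it stays closed if all drivers then travel at 23 m/s.

For a longer platoon with uniform spacing $d\ge30$ m and a sufficient horizon, the same calculation shows that (12) can be met for gap $j$ exactly when $d>36+13/j$. As $d$ decreases to 36 m, the first pair that guarantees a merge spans arbitrarily many drivers.

## 7. Conclusions and Future Work

For first-order human drivers with order-preserving constraints and monotone merging costs, the worst-case optimal lane change reduces exactly to pairs of drivers. On finite state and control sets, this gives a threshold criterion and an algorithm polynomial in the number of HDVs. For overtaking under Assumption 3, the thresholds are given by (13). Under Assumption 4, driver inertia costs a margin of order $w^2/A$, which is unavoidable for general merging costs unless P = NP.

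The method does not reduce the dimension of the CAV state. It also does not cover aborted lateral maneuvers, several CAVs that must all merge, or expected costs under stochastic drivers. These operations need not preserve the pairwise form, and they remain open.

## References

Ahn, H., Rizzi, A., Colombo, A., Del Vecchio, D., 2016. Robust supervisors for intersection collision avoidance in the presence of uncontrolled vehicles. arXiv:1603.03916.

Althoff, M., Dolan, J.M., 2014. Online verification of automated road vehicles using reachability analysis. *IEEE Transactions on Robotics* 30.

Baker, K.A., Pixley, A.F., 1975. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift* 143.

de Berg, M., Khosravi, A., 2012. Optimal binary space partitions for segments in the plane. *International Journal of Computational Geometry and Applications* 22.

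Börner, F., Bulatov, A., Chen, H., Jeavons, P., Krokhin, A., 2009. The complexity of constraint satisfaction games and QCSP. *Information and Computation* 207.

Chen, M., Herbert, S.L., Vashishtha, M.S., Bansal, S., Tomlin, C.J., 2018. Decomposition of reachable sets and tubes for a class of nonlinear systems. *IEEE Transactions on Automatic Control* 63.

Chen, Y., Rosolia, U., Ubellacker, W., Csomay-Shanklin, N., Ames, A.D., 2022. Interactive multi-modal motion planning with branch model predictive control. *IEEE Robotics and Automation Letters* 7.

Festa, A., Vinter, R.B., 2016. Decomposition of differential games with multiple targets. *Journal of Optimization Theory and Applications* 169.

Hafner, M.R., Del Vecchio, D., 2011. Computational tools for the safety control of a class of piecewise continuous systems with imperfect information on a partial order. *SIAM Journal on Control and Optimization* 49.

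Li, A., Chavez Armijos, A.S., Cassandras, C.G., 2024. Robust optimal lane-changing control for connected autonomous vehicles in mixed traffic. arXiv:2406.16870.

Mitchell, I.M., Bayen, A.M., Tomlin, C.J., 2005. A time-dependent Hamilton–Jacobi formulation of reachable sets for continuous dynamic games. *IEEE Transactions on Automatic Control* 50.

Montanari, U., 1974. Networks of constraints: fundamental properties and applications to picture processing. *Information Sciences* 7.

Newell, G.F., 2002. A simplified car-following theory: a lower order model. *Transportation Research Part B* 36.

Topkis, D.M., 1976. The structure of sublattices of the product of $n$ lattices. *Pacific Journal of Mathematics* 65.

## Appendix A. Proofs of Lemmas 1–3

***Proof of Lemma 1:*** Fix $y_1,\dots,y_{N-1}$. For $a,b<N$, put
$$Q_{ab}(z)=\min\big[F^{aN}(y_a,z),\,F^{NN}(z,z),\,F^{Nb}(z,y_b)\big].$$
The terms of $F$ that do not involve $z$ can be taken outside the supremum. It suffices to show that
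$$\sup_z\min_{a,b}Q_{ab}(z)=\min_{a,b}\sup_zQ_{ab}(z).$$
The left side is at most the right side. For the converse, take any real $\gamma$ below the right side, and define
$$D_a=\{z\in P:F^{aN}(y_a,z)>\gamma\},\qquad E_b=\{z\in P:F^{Nb}(z,y_b)>\gamma\}.$$
Each $D_a$ is downward closed in the totally ordered set $P$. These finitely many sets are therefore nested, and one of them, $D_{a^*}$, lies in all the others. Likewise, the upward closed sets $E_b$ have a smallest member $E_{b^*}$.

Since $\sup_zQ_{a^*b^*}(z)>\gamma$, some $z\in D_{a^*}\cap E_{b^*}$ has $F^{NN}(z,z)>\gamma$. This $z$ satisfies $Q_{ab}(z)>\gamma$ for every $a,b$. As $\gamma$ was arbitrary, equality follows.

For $a\ne b$, expression (5) is nondecreasing in $y_a$ and nonincreasing in $y_b$, as required. ∎

***Proof of Lemma 2:*** The lower bound follows from $\dot p_j\ge v^-$. For $s\le t$,
$$p_j(t)\le p_j(s)+v^+(t-s)\le x_1(s)-(n+1-j)\ell+v^+(t-s),$$
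which gives the upper bound. The traffic $(\lambda_j)_{j\le n}$ is admissible because CAV 1 has speed at least $v^-$.

Let $g(t)=\min_{s\le t}[x_1(s)+v^+(t-s)]$, so that $g\le x_1$. For $t'>t$, we have $g(t')\le g(t)+v^+(t'-t)$. Every candidate in the minimum defining $g(t')$ is also at least $g(t)+v^-(t'-t)$. This is immediate for $s\le t$. For $s>t$, it follows from $x_1(s)\ge g(t)+v^-(s-t)$.

Thus $\psi_j$ has slopes in $[v^-,v^+]$. Minima and maxima preserve this property, so $\rho_j$ and $p_j^*$ have it too.

Next, $r_j\le p_j(0)$ and $r_{j+1}=\min\{p_{j+1}(0),r_j+2L\}$. Hence $\ell\le r_{j+1}-r_j\le2L$. Together with $\psi_{j+1}=\psi_j+\ell$, this gives
$$\ell\le\rho_{j+1}-\rho_j\le2L.$$
Since also $\lambda_j+\ell\le\lambda_{j+1}$, we obtain $p_j^*+\ell\le p_{j+1}^*$ for $j<n$. Both $\rho_n$ and $\lambda_n$ are at most $x_1-\ell$, so $p_n^*+\ell\le x_1$. Finally, $\rho_j(0)\le p_j(0)$ gives $p_j^*(0)=p_j(0)$. ∎

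***Proof of Lemma 3:*** Interpolate the samples linearly, and set $q_j(t)=p_j(0)+\bar vt$ for $t<0$. These paths have slopes in $[\bar v-w,\bar v+w]$ and keep distances of at least $\ell$. With $\sigma=2w/A$, define
$$\hat p_j(t)=\frac1\sigma\int_0^\sigma\big[q_j(t-s)+\bar vs\big]\,ds.$$
This uses only the past, preserves the distance constraints, and gives $\hat p_j(0)=p_j(0)$. Moreover,
$$\dot{\hat p}_j(t)=\frac{q_j(t)-q_j(t-\sigma)}{\sigma},\qquad\ddot{\hat p}_j(t)=\frac{\dot q_j(t)-\dot q_j(t-\sigma)}{\sigma}\quad\text{a.e.}$$
The speed is therefore initially $\bar v$ and always within $w$ of $\bar v$. The acceleration is at most $2w/\sigma=A$ in magnitude.

Finally, $|q_j(t-s)+\bar vs-q_j(t)|\le ws$. Averaging over $s$ gives $|\hat p_j(t)-q_j(t)|\le w\sigma/2=w^2/A$. ∎
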